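\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GT}{\mathcal{G}_T}

\title{First-Moment Adam: Which moment of the past gradients, and which weights, should set the adaptive learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-like algorithms divide the gradient by the root of a weighted second moment of past gradients. The work on Nostalgic Adam suggested changing both the weights and the order $p$ of this moment, but did not show that either change improves a convergence rate. We determine what the two choices do on smooth non-convex problems whose gradient noise has only a finite $q$-th moment, $1<q\le2$. For a fixed stabilizer, every $p\in[1,2]$, every constant momentum and every power-law schedule of step sizes and forgetting rates, we find the exact worst-case exponent of the average gradient norm. For $q<2$, the minimax rate $T^{-(q-1)/(3q-2)}$ is attainable, up to logarithms, if and only if $p\le q$, and no clipping is needed. The first absolute moment, $p=1$, is the only one for which a single schedule converges for all $q>1$. Nostalgia has an exact range too: every optimal schedule has summable weights when $q<2p/(p+1)$, and otherwise such weights are not needed.
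\end{abstract}

\section{Introduction}

Most deep networks are now trained with adaptive first-order methods such as AdaGrad \cite{duchi}, RMSProp \cite{rmsprop} and Adam \cite{adam}. These methods are the case $p=2$ of the coordinate-wise update
\begin{equation}\label{update}
x_{t+1}=x_t-\frac{\alpha_t\,m_t}{(\epsilon^p+v_t)^{1/p}},\qquad v_t=\sum_{k=1}^t\frac{b_k}{B_t}|g_k|^p,\qquad B_t=\sum_{k=1}^tb_k .
\end{equation}
Here $g_k$ is the $k$-th stochastic gradient, $m_t$ the momentum, $\epsilon>0$ the stabilizer and $v_t$ the re-scaling term. Two choices define $v_t$: the weights $b_k$ and the order $p$.

Huang, Wang and Dong \cite{nosadam} questioned both. To repair the non-convergence found in \cite{reddi}, they proposed non-increasing weights and called the result NosAdam. They also allowed any $p>1$, calling the algorithm p-NosAdam, and argued that $v_t$ need not be read as an estimate of the second moment. Their regret bound $O(T^{\max(1/p,\,1-1/p)})$, however, is best at $p=2$, where its order is that of AdaGrad. It leaves open whether another moment can be better than the second, and whether favoring the past can be better than not doing so.

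The two questions have sharp answers when the gradient noise is heavy-tailed, as has been observed for attention models \cite{zhang}. Suppose the noise has a finite $q$-th moment, $1<q\le2$. In this paper we compute the worst-case convergence exponent of \eqref{update} for every $p\in[1,2]$ and every schedule with $\alpha_t=\alpha t^{-s}$ and $b_t/B_t\asymp t^{-c}$. The upper and lower bounds match up to logarithms, and the lower bound holds for all $p\ge1$. Within this family we obtain the following.
\begin{itemize}
\item For $q<2$, some schedule attains the minimax rate $T^{-(q-1)/(3q-2)}$ exactly when $p\le q$. So no schedule makes the second moment optimal, while replacing $g_t^2$ by $|g_t|$ allows an optimal schedule for every $q$.
\item With $p=1$, the single schedule $s=c=1/2$ converges for every $q>1$ and is optimal for $q=2$. With $p>1$, every schedule fails for some $q>1$.
\item Summable weights, which keep a fixed share of $v_t$ on the earliest gradients forever, are strictly better than all others exactly when $q<2p/(p+1)$.
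\end{itemize}
We also show that p-NosAdam with the step sizes of \cite{nosadam} converges whenever the noise has a $p$-th moment, with a bound that depends on $\epsilon$ only logarithmically.

\section{Related Work}

Moments other than the second already appear in \cite{adam}, on the way to AdaMax. They were studied further in \cite{nosadam,jiang,daley}. General weights with $p=2$ were analyzed by Zou et al.\ \cite{zou} under a finite second moment of the gradients. Their condition is sufficient only.

Under a $q$-th moment, Zhang et al.\ \cite{zhang} showed that clipped SGD attains $T^{-(q-1)/(3q-2)}$ and proved a matching lower bound, adapting \cite{arjevani}. Normalized methods attain the same rate when $q$ is known, and $T^{-(q-1)/(2q)}$ when it is not \cite{liuzhou,hubler}.

The behavior of unclipped Adam-like methods has been understood only recently. Liu \cite{liu} proved convergence of AdaGrad for $q>4/3$. The closest work to ours is \cite{sixfifths}, which finds sharp rates for Adam with $\beta_2=1-1/T$ and a phase transition at $q=6/5$; see \cite{adanorm} for AdaGrad-Norm. These settings correspond to the slice $p=2$, $c=1$ of our formula, and the threshold $6/5$ is not new. Kim \cite{kim} studies the length of the second-moment memory under finite variance. Kim and Fan \cite{kimfan} keep the second moment and tune the stabilizer. We instead fix the stabilizer and vary the moment and the memory together.

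Our proofs borrow several devices: a predictable proxy for the learning rate \cite{ward}, the treatment of momentum in \cite{defossez}, H\"older's inequality for the bias \cite{liu}, and a self-bounding estimate of the re-scaling term in the spirit of \cite{wang}. The lower bound uses the rare large gradient of \cite{reddi} and objectives with flat pieces, as in \cite{drori}.

\section{The $p$-Moment Adam Algorithm}

In this section we state the algorithm and its rate. Algorithm \ref{alg} is p-NosAdam with a stabilizer, without projection, and with no monotonicity imposed on the weights. We call the case $p=1$ First-Moment Adam. All operations on vectors are coordinate-wise.

\begin{algorithm}[h]
\caption{$p$-Moment Adam}\label{alg}
\textbf{Input}: $x_1\in\R^d$, $p\ge1$, $\beta_1\in[0,1)$, $\epsilon>0$, weights $b_t>0$, $m_0=v_0=0$
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE Receive a stochastic gradient $g_t$ at $x_t$
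\STATE $\rho_t=1-\beta_{2,t}=b_t/B_t$
\STATE $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\STATE $v_t=(1-\rho_t)v_{t-1}+\rho_t|g_t|^p$ and $H_t=(\epsilon^p+v_t)^{1/p}$
\STATE $x_{t+1}=x_t-\alpha_tm_t/H_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Because $g_t$ enters its own denominator, the update saturates. The degree of saturation is measured by
\[
\zeta_t=\rho_t^{1/p}|g_t|/H_t ,
\]
and the following lemma limits how often it can be large.

\begin{lemma}\label{basic}
In each coordinate, $B_tH_t^p$ is non-decreasing, $0\le\zeta_t\le1$, and
\[
\sum_{t=1}^T\zeta_t^p\le1+\log\frac{B_T}{B_1}+p\log\frac{H_T}{\epsilon}.
\]
\end{lemma}
\begin{proof}
Put $A_t=B_tH_t^p=\sum_{k\le t}b_k(\epsilon^p+|g_k|^p)$. Then $\zeta_t^p=b_t|g_t|^p/A_t\le1$. For $t\ge2$ we have $\zeta_t^p\le1-A_{t-1}/A_t\le\log(A_t/A_{t-1})$. Sum over $t$.
\end{proof}

We consider the schedules
\begin{equation}\label{schedule}
\alpha_t=\alpha t^{-s},\qquad \rho_t\asymp t^{-c},\qquad 0<s<1,\quad c>0 .
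\end{equation}
Schedules with $c<1$ forget the past; Adafactor \cite{adafactor} uses $c=0.8$. The case $c=1$ contains AdaGrad and the hyperharmonic weights $b_k=k^{-\gamma}$ of \cite{nosadam} with $\gamma<1$. The case $c>1$ consists of the summable weights $b_k\asymp k^{-c}$. Define
\begin{equation}\label{exponents}
u=\min\Big\{\frac cp,\frac1q\Big\},\qquad r=\min\Big\{\frac{c}{\min(p,q)},\frac1q\Big\},\qquad\lambda=r-u\ge0,
\end{equation}
\begin{equation}\label{theta}
\theta=\frac12\min\Big\{\,1-s-\lambda,\quad s+\lambda-(2-q)r,\quad 2(q-1)r-\lambda\,\Big\}.
\end{equation}

The problem class is the following. The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, and $f(x_1)-\inf f\le\Delta$. The noise $\xi_t=g_t-\nabla f(x_t)$ satisfies
\begin{equation}\label{noise}
\E_t\xi_t=0,\qquad \E_t\|\xi_t\|_q^q\le\sigma^q,\qquad 1<q\le2,
\end{equation}
where $\E_t$ conditions on everything before $g_t$ is drawn. Gradients need not be bounded. Norms without a subscript are Euclidean, and we measure progress by
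\[
\GT=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\| .
\]

\begin{theorem}[Convergence]\label{upper}
Let $1\le p\le2$ and $\theta>0$. For every $\delta\in(0,1)$ and $T\ge3$, with probability at least $1-\delta$,
\[
\GT\le C_\delta\,T^{-\theta}\log^3T .
\]
If $c\le p/q$, then also $\E\GT\le C\,T^{-\theta}\log^3T$. The constants depend on the parameters of the algorithm and on $q,L,\Delta,\sigma,d$. They do not depend on $d$ when $\lambda=0$, and in particular when $p\le q$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{lower}
Fix any $p\ge1$, $q\in(1,2]$, $\beta_1\in[0,1)$, $\epsilon>0$ and any schedule \eqref{schedule}. For every large $T$ there is a problem with $d=3$, $L=3$, $\Delta=1$, $\sigma=4$, in which the law of $g_t$ depends only on $x_t$, such that
\[
\GT\ge\min\big\{\tfrac16,\ T^{-\theta}/\log^3T\big\}
\]
with probability tending to one as $T\to\infty$.
\end{theorem}

The proofs are in Appendices \ref{appA} and \ref{appB}. When $\theta<0$, the worst-case error does not tend to zero, and we say that the schedule \emph{fails}. We now optimize the exponent.

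\begin{corollary}[The best schedule]\label{best}
Let $p\ge1$ and $\kappa=2q-3+q/p$, and let $\bar\kappa$ be the point of $[q-1,2(q-1)]$ nearest to $\kappa$. Then
\[
\max_{s,c}\theta=\frac{\bar\kappa}{2(2\bar\kappa+2-q)} .
\]
Moreover:
\begin{enumerate}
\item If $p\le q$, the schedule $s=\frac q{3q-2}$, $c=\frac p{3q-2}$ gives $\E\GT\le CT^{-\frac{q-1}{3q-2}}\log^3T$, with $C$ independent of $d$. If $p>q$ and $q<2$, every schedule is slower by a power of $T$.
\item If $q<2p/(p+1)$, the maximum is $\frac{q-1}{2q}$. It is attained by $s=1/q$, $b_k=k^{-p/q}$, and by no schedule with $c\le1$. If $q\ge2p/(p+1)$, the maximum is attained with $c\le1$.
\item If $q<3p/(2p+1)$, every schedule with $c\le1$ fails.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two entries of \eqref{theta} have mean $\frac12(1-(2-q)r)$. They are equal at $s=\frac12(1-qr+2u)$, which lies in $(0,1)$. It remains to maximize over $c$ the minimum of this mean and the third entry.

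If $p\le q$, then $\lambda=0$, the third entry is $2(q-1)r$, and $r$ ranges over $(0,1/q]$. The two lines cross at $r=1/(3q-2)$.

Let $p>q$. For $c\le1$ we have $r=c/q$, and the third entry is $\kappa r$. It is negative when $q<3p/(2p+1)$. The two lines cross inside $(0,1/q]$ exactly when $\kappa\ge q-1$, that is, when $q\ge2p/(p+1)$. The crossing is then at $r=1/(2\kappa+2-q)$. For $c>1$ we have $r=1/q$, so $2\theta\le(q-1)/q$, with equality at $c=p/q$, $s=1/q$. This beats every $c\le1$ exactly when $\kappa<q-1$.

Finally, for $q<2$ the maximum is strictly increasing in $\bar\kappa$, and $\bar\kappa=2(q-1)$ only if $p\le q$. The statements about rates follow from Theorems \ref{upper} and \ref{lower}.
\end{proof}

The exponent in part 1 is optimal. When the dimension is unrestricted, every zero-respecting algorithm needs $\Omega(\varepsilon^{-(3q-2)/(q-1)})$ queries to reach expected gradient norm $\varepsilon$ \cite{zhang,liuzhou}. Those hard instances put noise on one coordinate at a time, so they satisfy \eqref{noise}.

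The schedule in part 1 uses $q$. If $q$ is unknown, only one moment is safe.

\begin{corollary}[Only the first moment works for all tails]\label{universal}
With $p=1$ and $s=c=1/2$, for every $q\in(1,2]$,
\[
\E\GT\le C\,T^{-(q-1)/4}\log^3T .
\]
With $p>1$, every schedule \eqref{schedule} fails for all $q$ sufficiently close to $1$.
\end{corollary}
\begin{proof}
In the first case $u=r=1/2$ and $2\theta=\min\{\frac12,\frac{q-1}2,q-1\}$. Now let $p>1$ and $q\downarrow1$. If $c<p$, then $\lambda\to\min(c,1)-c/p>0$, so the third entry of \eqref{theta} becomes negative. If $c\ge p$, then $\lambda=0$ and $r\to1$, so the second entry tends to $s-1<0$.
\end{proof}

The constants above depend on $\epsilon$, whereas the algorithm of \cite{nosadam} has no stabilizer. For the step sizes proposed there, we can make this dependence logarithmic.

\begin{theorem}[Convergence of p-NosAdam with a negligible stabilizer]\label{free}
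Let $1<p\le q$, $\alpha_t=\alpha t^{-1/p}$, and $b_k=k^{-\gamma}$ with $0\le\gamma<1$. There is a constant $C$, independent of $\epsilon\in(0,1]$ and $T\ge3$, such that
\[
\E\GT\le C\,T^{-\frac{p-1}{2p}}\log^{3/2}(T/\epsilon).
\]
\end{theorem}

For this schedule $\theta=\frac{p-1}{2p}$, so the exponent is exact by Theorem \ref{lower}.

\section{Why the First Moment?}

In this section we explain formula \eqref{theta} informally. Nothing here is used in the proofs.

SGD with step size $\eta$ and clipping level $R$ has a squared gradient norm of order
\[
\frac1{\eta T}+\eta R^{2-q}+R^{2-2q}.
\]
The three terms come from the initial gap, the variance of the clipped noise, and its bias. Algorithm \ref{alg} behaves like clipped SGD with $R=T^r$. One role of the re-scaling term is therefore to set a clipping level, through the length of its memory.

The re-scaling term also sets the learning rate, and here the order of the moment matters. If $p\le q$, then $v_t$ estimates a finite quantity. The learning rate stays of order $T^{-s}$, and we recover the three terms above. If $p>q$, then $v_t$ estimates a quantity that may be infinite. The noise can then place the learning rate anywhere between $T^{-s-\lambda}$ and $T^{-s}$. It can keep the rate high while the bias pushes the iterate uphill, and low while the iterate should be coming down. The ratio $T^\lambda$ of the two speeds is the extra loss in the third entry of \eqref{theta}. The landscape in Theorem \ref{lower} is built this way: a fast climb along one coordinate, then a slow descent along another.

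There are two ways to make $\lambda$ vanish. One is to lower the moment to $p\le q$. The other is to be so nostalgic, $c\ge p/q$, that late outliers hardly change $v_t$. The second way also raises the clipping level above every gradient that is likely to occur. It restores convergence, but its exponent is at most $\frac{q-1}{2q}$. The first way leaves the clipping level free to be tuned.

\section{Examples}

Table \ref{table} evaluates \eqref{theta} for several choices of moment and schedule. The entries are worst-case exponents given by the theorems; we report no experiments.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $q=2$ & $q=1.5$ & $q=1.25$ & $q=1.1$\\
\midrule
$p=2$, $c=1$, $s=1/2$ (AdaGrad) & 0.250 & 0.167 & 0.050 & fails\\
$p=2$, $c=0.8$, $s=1/2$ & 0.250 & 0.183 & 0.040 & fails\\
$p=1$, $c=s=1/2$ & 0.250 & 0.125 & 0.063 & 0.025\\
\midrule
$p=2$, best schedule for $q$ & 0.250 & 0.188 & 0.100 & 0.045\\
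$p=1$, best schedule for $q$ (minimax) & 0.250 & 0.200 & 0.143 & 0.077\\
\bottomrule
\end{tabular}
\caption{The exponent $\theta$ in $\GT\approx T^{-\theta}$. Larger is better.}\label{table}
\end{table}

\textbf{Finite variance.} At $q=2$, all $p\in[1,2]$ reach the same exponent. This agrees with the observation in \cite{nosadam} that little seems to depend on the second moment.

\textbf{The second moment.} For $p=2$, the best exponent is $\frac{5q-6}{16(q-1)}$ when $q\ge4/3$. When $q<4/3$ it is $\frac{q-1}{2q}$, attained by the nostalgic weights $b_k=k^{-2/q}$. When $q<6/5$, only summable weights can converge.

\textbf{The cost of not knowing $q$.} The schedule of Corollary \ref{universal} never fails. It is nevertheless slower than AdaGrad's for $3-\sqrt3<q<2$, and slower than the untuned normalized methods of \cite{liuzhou,hubler} for $q<2$.

\section{Discussion}

We determined how the order and the weights of the re-scaling term affect the worst-case rate of Adam-like algorithms. For an optimal rate, the order should not exceed the number of moments the noise has, and $p=1$ is the only order that guarantees this in advance. Nostalgia is a partial remedy for an order that is too high.

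The results have limits. They concern power-law schedules, a fixed stabilizer and the average gradient norm. The lower bound says nothing about the best iterate, irregular weights, or a stabilizer that grows with $T$. For $p>2$ we prove only the lower bound. It would be useful to know the full exponent when $\epsilon$ tends to zero with $T$, and to test the first moment on large models.

\appendix

\section{Convergence of $p$-Moment Adam}\label{appA}

In this appendix we prove Theorems \ref{upper} and \ref{free}. Write $a_t=\nabla f(x_t)$, $\ell=\log T$, $q'=q/(q-1)\ge2$ and $\bar\beta=(1+\beta_1)/2$. The symbol $\lesssim$ hides constants that depend on the parameters of the algorithm and on $q,L,\Delta,\sigma$. Any dependence on $d$ is pointed out.

We have $\rho_t\to0$, $\rho_t<1$ for $t\ge2$, and $B_k/B_t=\prod_{j=k+1}^t(1-\rho_j)$. So Lemma \ref{basic} gives
\begin{equation}\label{decay}
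\beta_1^{t-k}\frac{\alpha_t}{H_t}\le C_0\,\bar\beta^{\,t-k}\frac{\alpha_k}{H_k},\qquad k\le t.
\end{equation}
Let $\eta_{k,t}=(1-\beta_1)\sum_{j=k}^t\beta_1^{j-k}\alpha_j/H_j$ be the total learning rate applied to $g_k$ up to time $t$. Then
\begin{equation}\label{total}
x_{t+1}=x_1-\sum_{k\le t}\eta_{k,t}\,g_k,\qquad(1-\beta_1)\frac{\alpha_k}{H_k}\le\eta_{k,t}\le C_1\frac{\alpha_k}{H_k}.
\end{equation}
The constants $C_0,C_1$ depend only on $\beta_1$ and the weights. Since $|g_k|/H_k\le\rho_k^{-1/p}$, the norm $\|a_t\|$ is bounded by a deterministic polynomial in $t$ that does not depend on $\epsilon$. In particular, all expectations below are finite.

\subsection*{Proof of Theorem \ref{upper}:}

We use four lemmas. The first removes the momentum from the descent inequality.

\begin{lemma}\label{descent}
For a constant $C$ depending only on $\beta_1$ and the weights, and for every $n$,
\[
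\sum_{k\le n}\langle a_k,\eta_{k,n}g_k\rangle\le\Delta+CL\sum_{k\le n}\alpha_k^2\rho_k^{-2/p}\|\zeta_k\|^2 .
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{descent}:}
Let $e_k=\alpha_k\|g_k/H_k\|=\alpha_k\rho_k^{-1/p}\|\zeta_k\|$ and $d_t=\|x_{t+1}-x_t\|$. By \eqref{decay}, $d_t\le C_0\sum_{k\le t}\bar\beta^{t-k}e_k$. Hence $\sum_{t\le n}d_t^2\le C\sum_{k\le n}e_k^2$. Smoothness gives
\[
(1-\beta_1)\sum_{k\le t\le n}\beta_1^{t-k}\alpha_t\langle a_t,g_k/H_t\rangle\le\Delta+\frac L2\sum_{t\le n}d_t^2 .
\]
Replacing $a_t$ by $a_k$ changes the left side by at most
\[
C_0L\sum_{k\le j<t\le n}\bar\beta^{t-k}e_kd_j\le CL\sum_{k\le j\le n}\bar\beta^{j-k}(e_k^2+d_j^2)\le C'L\sum_{k\le n}e_k^2 .
\]
This proves the lemma. \hfill$\square$

\medskip
Next we bound each term on the left. Fix $k\le n$ and one coordinate, whose index we omit. Define
\[
\phi(z)=\frac{z}{(\epsilon^p+(1-\rho_k)v_{k-1}+\rho_k|z|^p)^{1/p}},\qquad\tilde H_k=(\epsilon^p+(1-\rho_k)v_{k-1}+\rho_k|a_k|^p)^{1/p}.
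\]
Thus $\phi(g_k)=g_k/H_k$ and $\phi(a_k)=a_k/\tilde H_k$. On $(0,\infty)$, $\phi$ increases and $\phi(z)/z$ decreases, so $\phi$ is subadditive there.

Let $H_t^0$ and $\eta^0$ be the values of $H_t$ and $\eta_{k,n}$ when $g_k,g_{k+1},\dots$ are replaced by zero. They are known before $g_k$ is drawn. Define $\chi_k\in[0,1]$ by $\eta_{k,n}=\eta^0(1-\chi_k)$. By Lemma \ref{basic},
\[
1-\frac{H_t^0}{H_t}\le1-\Big(\frac{H_t^0}{H_t}\Big)^p=\sum_{j=k}^t\frac{b_j|g_j|^p}{B_tH_t^p}\le\sum_{j=k}^t\zeta_j^p .
\]
The number $\chi_k$ is a weighted average over $t$ of the left side. The weights are $O(\bar\beta^{t-k})$, by \eqref{decay} and \eqref{total} applied to $H^0$. Therefore
\begin{equation}\label{chi}
\chi_k\le C\sum_{j=k}^n\bar\beta^{j-k}\zeta_j^p .
\end{equation}
Put $\sigma_k=(\E_k|\xi_k|^q)^{1/q}$ and $\nu_k=(\E_k\chi_k^{q'})^{1/q'}$.

\begin{lemma}\label{onestep}
There are constants $A,C$, depending only on $\beta_1$ and the weights, with the following properties. If $|a_k|\ge A\sigma_k\nu_k$, then
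\[
\E_k[a_kg_k\eta_{k,n}]\ge\frac{1-\beta_1}8\,\frac{\alpha_ka_k^2}{\tilde H_k}.
\]
If $|a_k|<A\sigma_k\nu_k$, then
\[
\E_k[a_kg_k\eta_{k,n}]\ge-C\alpha_k\min\Big\{\frac{\sigma_k^2\nu_k^2}{\epsilon},\ \sigma_k\nu_k\,\rho_k^{-1/p}\,\E_k\zeta_k\Big\}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{onestep}:}
By symmetry we may assume $a=a_k>0$. Since $\E_k\xi_k=0$, H\"older's inequality gives
\begin{equation}\label{holder}
\E_k[ag_k\eta_{k,n}]=\eta^0\big(a^2\E_k[1-\chi_k]-a\E_k[\xi_k\chi_k]\big)\ge\eta^0\big(a^2(1-\nu_k)-a\sigma_k\nu_k\big).
\end{equation}
Also $(1-\beta_1)\alpha_k/\tilde H_k\le\eta^0\le C_1\alpha_k/\epsilon$.

Suppose $a<A\sigma_k\nu_k$. The first bound in the minimum follows from \eqref{holder}. The second follows from $|g_k|\eta_{k,n}\le C_1\alpha_k\rho_k^{-1/p}\zeta_k$.

Suppose $a\ge A\sigma_k\nu_k$, with $A=\max\{8,16C_1/(1-\beta_1)\}$. If $\nu_k\le1/2$, then \eqref{holder} is at least $\eta^0a^2/4$, which suffices. If $\nu_k>1/2$, then $a\ge A\sigma_k/2$. By Markov's inequality, $g_k\ge a/2$ with conditional probability at least $1/2$, and on that event $\phi(g_k)\ge\phi(a)/2$. On the event $g_k<0$ we have $|\xi_k|\ge\max(a,|g_k|)$, so $\phi(|g_k|)\le\phi(|\xi_k|)\le\phi(a)|\xi_k|/a$. By \eqref{total},
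\[
\E_k[ag_k\eta_{k,n}]\ge\alpha_k\,a\phi(a)\Big(\frac{1-\beta_1}4-\frac{C_1\sigma_k}{a}\Big)\ge\frac{1-\beta_1}8\,\alpha_k\,a\phi(a).
\]
This proves the lemma. \hfill$\square$

\medskip
We now sum over coordinates and time. Let
\[
X_t=\E\sum_{i=1}^d\frac{a_{t,i}^2}{\tilde H_{t,i}},\qquad\pi_t=\E\|\zeta_t\|^2 .
\]
By \eqref{exponents} and \eqref{theta},
\begin{equation}\label{height}
1-s-\lambda-2\theta=\max\{0,\ 1-2s+2u-qr,\ 1-s-2(q-1)r\}.
\end{equation}

\begin{lemma}\label{weighted}
Let $1\le p\le2$. Suppose that $c\le p/q$, or that $\|\xi_t\|_q\lesssim(t\ell)^{1/q}$ surely for all $t\le T$. Then $\sum_{t\le n}X_t\lesssim n^{1-\lambda-2\theta}\ell^2$ for all $n\le T$. The constant depends on $d$ only if $\lambda>0$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{weighted}:}
In the second case of Lemma \ref{onestep}, $a_k^2/\tilde H_k\le A^2\sigma_k^2\nu_k^2/\epsilon$. So the first inequality of that lemma holds in both cases, up to an error $\lesssim\alpha_k\sigma_k^2\nu_k^2$.

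We have $\sum_i\sigma_{k,i}^2\le\sigma^2$ and $\nu_{k,i}^2\le(\E_k\|\chi_k\|^2)^{2/q'}$. By \eqref{chi} and $\zeta^p\le\zeta$, we have $\E\|\chi_k\|^2\lesssim\sum_{j=k}^n\bar\beta^{j-k}\pi_j$. The map $z\mapsto z^{2/q'}$ is concave and subadditive, so
\[
\sum_{k\le n}\alpha_k\E\sum_i\sigma_{k,i}^2\nu_{k,i}^2\lesssim\sum_{k\le j\le n}\alpha_k\bar\beta^{2(j-k)/q'}\pi_j^{2/q'}\lesssim\sum_{j\le n}\alpha_j\pi_j^{2/q'} .
\]
With Lemma \ref{descent}, this gives
\begin{equation}\label{master}
\sum_{t\le n}\alpha_tX_t\lesssim1+\sum_{t\le n}\alpha_t^2\rho_t^{-2/p}\pi_t+\sum_{t\le n}\alpha_t\pi_t^{2/q'} .
\end{equation}
We show that the left side is $\lesssim n^{1-s-\lambda-2\theta}\ell^2$. Dividing by $\alpha_n$ then gives the lemma.

\emph{Case $\lambda=0$.} In each coordinate, $\phi(|g_t|)\le\phi(|a_t|)+\phi(|\xi_t|)$. Here $\phi(|a_t|)^2\le a_t^2/(\epsilon\tilde H_t)$ and $\phi(|\xi_t|)\le\min\{|\xi_t|/\epsilon,\rho_t^{-1/p}\}$.

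If $c\le p/q$, then $\rho_t^{-1/p}\asymp t^r$. Otherwise $r=1/q$ and we use the sure bound on the noise. Either way, $\phi(|\xi_t|)^2\lesssim|\xi_t|^qt^{(2-q)r}\ell$. Hence
\[
\rho_t^{-2/p}\pi_t\lesssim X_t+t^{(2-q)r}\ell .
\]
Since $\rho_t^{2/p}\lesssim t^{-2r}$, we also get $\pi_t\lesssim t^{-qr}(X_t+\ell)$, and so $\pi_t^{2/q'}\lesssim t^{-2(q-1)r}(X_t+\ell)$.

Substitute these bounds in \eqref{master}. On the right, $\alpha_tX_t$ appears with a coefficient that tends to zero. It is absorbed by the left side for $t\ge t_0$, where $t_0$ is a constant. For $t<t_0$, smoothness and $\|a_1\|^2\le2L\Delta$ give
\[
X_t\le\E\|a_t\|^2/\epsilon\lesssim1+\sum_{k<t}\pi_k\lesssim\ell+\sum_{k<t}X_k,
\]
so $X_t\lesssim\ell$ by induction. What remains is
\[
\sum_{t\le n}\alpha_tX_t\lesssim\ell\Big(1+\sum_{t\le n}t^{-2s+(2-q)r}+\sum_{t\le n}t^{-s-2(q-1)r}\Big).
\]
As $u=r$, the claim follows from \eqref{height}.

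\emph{Case $\lambda>0$.} Now $u=c/p$ and $qr=\min(c,1)$. We have $\log(B_n/B_1)\lesssim\sum_{t\le n}\rho_t$. Also $\E H_n\le\epsilon+\sum_{k\le n}\E|g_k|$ is polynomially bounded. Lemma \ref{basic}, $\zeta^2\le\zeta^p$ and Jensen's inequality give
\[
\sum_{t\le n}\pi_t\lesssim n^{1-qr}\ell,
\]
with a constant depending on $d$. On a block $n'/2<t\le n'$, the first sum on the right of \eqref{master} is therefore $\lesssim n'^{\,1-2s+2u-qr}\ell$. By concavity, the second is $\lesssim n'^{\,1-s-2(q-1)r}\ell$. Sum over $O(\ell)$ dyadic blocks and use \eqref{height}. This proves the lemma. \hfill$\square$

\medskip
It remains to remove the denominator. Let $w_{tk}=b_k/B_t$, and define the scalars
\[
Z_t^p=1+\epsilon^p+\sum_{k\le t}w_{tk}\|\xi_k\|^p,\qquad S_t^p=\sum_{k\le t}w_{tk}\|a_k\|^p,\qquad Y_t^p=Z_t^p+S_t^p .
\]
Then $\tilde H_{t,i}\le2Y_t$, so $\E[\|a_t\|^2/Y_t]\le2X_t$.

\begin{lemma}\label{convert}
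Let $1\le p\le2$, $\theta\ge0$ and $\Theta\ge\ell$. If $\sum_{t\le n}\E[\|a_t\|^2/Y_t]\le\Theta n^{1-\lambda-2\theta}$ for all $n\le T$, then $\E\GT\lesssim\Theta\,\ell^{1/2}\,T^{-\theta}$. The constant is independent of $d$ and uniform over $\epsilon\le1$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{convert}:}
We first show that $\E Z_t\lesssim t^\lambda\ell$. If $p\le q$, this is Jensen's inequality. If $p>q$, subadditivity gives $\E Z_t^q\lesssim1+\sum_kw_{tk}^{q/p}$, where $w_{tk}\le\rho_k\exp(-\sum_{j=k+1}^t\rho_j)$. For $c\ge1$, the sum is at most $\sum_{k\le t}\rho_k^{q/p}\lesssim t^{q\lambda}\ell$. For $c<1$, the terms with $k\le t/2$ contribute $O(1)$. The others are dominated by a geometric series of total $\lesssim t^{-cq/p}t^c=t^{q\lambda}$.

Next let $Q_t=S_t^p/Y_t^{p-1}$ and $Q_0=0$, so that $Y_t\le Z_t+Q_t$. We have $Y_t^p\ge(1-\rho_t)Y_{t-1}^p$, and $z^p\le\frac14+4z^2$ for $z\ge0$. Therefore
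\[
Q_t\le(1-\rho_t)^{1/p}Q_{t-1}+\rho_tY_t\Big(\frac{\|a_t\|}{Y_t}\Big)^p\le\Big(1-\frac{\rho_t}2\Big)Q_{t-1}+\frac{\rho_t}4Q_t+\rho_tW_t,
\]
where $W_t=Z_t/4+4\|a_t\|^2/Y_t$. Rearranging gives $(1+\rho_t/4)Q_t\le Q_{t-1}+2\rho_tW_t$. Summing,
\[
Q_n+\frac14\sum_{t\le n}\rho_tQ_t\le2\sum_{t\le n}\rho_tW_t .
\]
The hypothesis and the bound on $Z_t$ give $\sum_{t\le n}\E W_t\lesssim\Theta n^{1+\lambda}$. Summing over dyadic blocks, the right side has expectation $\lesssim\Theta\ell\,T^{\lambda+(1-c)_+}$. Keep the first term on the left if $c\ge1$, and the second if $c<1$. In both cases $\frac1T\sum_{t\le T}\E Y_t\lesssim\Theta\ell\,T^\lambda$. By Cauchy--Schwarz,
\[
(\E\GT)^2\le\Big(\frac1T\sum_{t\le T}\E\frac{\|a_t\|^2}{Y_t}\Big)\Big(\frac1T\sum_{t\le T}\E Y_t\Big)\lesssim\Theta^2\ell\,T^{-2\theta}.
\]
This proves the lemma. \hfill$\square$

\medskip
We return to the theorem. If $c\le p/q$, Lemmas \ref{weighted} and \ref{convert} give the bound in expectation, and Markov's inequality gives the bound in probability.

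If $c>p/q$, put $P_t=\delta/(2t(1+\ell))$ and $\tau_t=\sigma P_t^{-1/q}$. The event $\|\xi_t\|_q>\tau_t$ has conditional probability at most $P_t$. Using independent randomness, enlarge it to an event $\mathcal A_t$ of conditional probability exactly $P_t$. Define a second run that follows the first until some $\mathcal A_t$ occurs. At that step it uses the noise $\E_t[\xi_t\mid\mathcal A_t]$, and afterwards it uses exact gradients.

By Jensen's inequality, the second run satisfies \eqref{noise}, and its noise has $q$-norm at most $\tau_t$. So Lemmas \ref{weighted} and \ref{convert} apply to it, with constants depending on $\delta$. The two runs agree up to time $T$ with probability at least $1-\delta/2$. Markov's inequality completes the proof of Theorem \ref{upper}. \hfill$\square$

\subsection*{Proof of Theorem \ref{free}:}

Here constants may depend on $d$ but not on $\epsilon$. Condition \eqref{noise} for $q$ implies it for $p$, so we take $q=p$. Then $c=1$, $\lambda=0$, $2\theta=1-1/p$, and $\alpha_t\rho_t^{-1/p}$ is bounded. Let $\Theta=\log(T/\epsilon)$ and fix $n\le T$. Lemma \ref{basic} and \eqref{chi} give, in each coordinate,
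\[
\sum_{k\le n}\E\zeta_k^p\lesssim\Theta,\qquad\sum_{k\le n}\E\nu_k^{q'}\le\sum_{k\le n}\E\chi_k\lesssim\Theta .
\]
So the right side of Lemma \ref{descent} has expectation $\lesssim\Theta$.

In Lemma \ref{onestep}, use the second term of the minimum. By Young's inequality, $\nu_k\E_k\zeta_k\le\nu_k^{q'}+\E_k\zeta_k^p$, so these errors also total $\lesssim\Theta$. Thus the pairs $(k,i)$ in the first case of that lemma satisfy $\E\sum a_{k,i}^2/\tilde H_{k,i}\lesssim\Theta n^{1/p}$.

For the other pairs, $a_{k,i}^2\lesssim\nu_{k,i}^2$. H\"older's inequality gives $\sum_{k\le n}\E\nu_{k,i}^2\lesssim n^{1-2/q'}\Theta\le\Theta n^{1/p}$. Since $Y_k\ge\max\{1,\tilde H_{k,i}/2\}$, we obtain $\sum_{k\le n}\E[\|a_k\|^2/Y_k]\lesssim\Theta n^{1/p}$. Lemma \ref{convert} completes the proof. \hfill$\square$

\section{The Matching Lower Bound}\label{appB}

In this appendix $p\ge1$ is arbitrary, $T\to\infty$, and ``w.h.p.'' means with probability tending to one. Write
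\[
\bar\alpha=T^{-s},\qquad M=T^c,\qquad R=T^r,\qquad\Lambda=T^\lambda,\qquad\ell=\log T .
\]
Note that $\min(M,T)\le R^q\le T$. On $[T/4,T]$ we have $\alpha_t\asymp\bar\alpha$ and $\rho_t\asymp1/M$. By \eqref{total}, a gradient received in this period displaces the iterate by
\begin{equation}\label{move}
\eta_{k,t}|g_k|\asymp\bar\alpha|g_k|/H_k\lesssim\bar\alpha\min\{|g_k|,M^{1/p}\}.
\end{equation}

\subsection*{Proof of Theorem \ref{lower}:}

We build two one-dimensional problems and multiply them. Each has a function with a $1$-Lipschitz derivative and starts at a critical point $0$. Its oracle is unbiased, has finitely many outcomes per step, and has noise of conditional $L^q$ norm at most $3$. For now the oracle may depend on the history. It returns the exact derivative unless we say otherwise.

\begin{lemma}[Fast climb]\label{climb}
There are $h\ge1$ with $h\gtrsim T^{1-s-\lambda-2\theta}/\ell^4$, a function $F:\R\to[0,h]$ with $F(0)\le1$, and an oracle that is exact outside $[T/4,T/2)$, such that w.h.p.\ $F(x_t)=h$ for all $t\in[T/2,T]$.
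\end{lemma}

\subsubsection*{Proof of Lemma \ref{climb}:}
We realize each of the three exponents in \eqref{height} and keep the construction of greatest height. The function $F\equiv1$ gives the exponent $0$. Put $P=R^{-q}\ell^{-3}$.

\emph{The exponent $1-s-2(q-1)r$.} Let $\gamma=P^{1-1/q}$, and suppose $0\le F'\le\gamma$. During $[T/4,T/2)$ the oracle returns $-\gamma$ with probability $1-P$. Otherwise it returns the spike $-\gamma+(F'(x_t)+\gamma)/P$. This is unbiased, and the noise has norm at most $2\gamma+2\le3$.

Call $t$ quiet if there is no spike in $[t-M\ell^2,t]$. Each $t$ is quiet with probability $1-O(1/\ell)$, so w.h.p.\ at least half of the period is quiet. At a quiet time, the earlier spikes have polynomial size and weight $e^{-\Omega(\ell^2)}$, so $H_t\lesssim1$. By \eqref{move}, w.h.p.\ the gradients $-\gamma$ move the iterate right by at least $2D_0$, for a deterministic $D_0\asymp\bar\alpha\gamma T$.

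If $r=1/q$, then w.h.p.\ there is no spike. If $r<1/q$, then $M^{1/p}\le R$, and the spikes move the iterate left by an expected total $\lesssim\bar\alpha RPT=o(D_0)$.

Let $F$ vanish on $(-\infty,0]$, have a trapezoidal derivative of height $\gamma$ on $[0,D_0]$, and be constant afterwards. This is possible since $\gamma=o(D_0)$. By \eqref{total} and induction on $t$, w.h.p.\ $x_t\ge D_0$ for all $t\ge T/2$. The height is $\asymp\bar\alpha T\gamma^2\ge\bar\alpha TR^{2-2q}/\ell^3$.

\emph{The exponent $1-2s+2u-qr$, when $r=1/q$.} Let $J=T^u/\ell$. During $[T/4,T/2)$, until the first nonzero output, the oracle returns each of $\pm J$ with probability $\ell/(2T)$, and $0$ otherwise. The noise has norm at most $1$, and w.h.p.\ a kick occurs. Since $J\le M^{1/p}$, its first step has length at least some deterministic $D_0\asymp\bar\alpha J$. Let $F$ be even, zero at $0$, and equal to its maximum $D_0^2/4$ for $|x|\ge D_0$. After the kick the gradients vanish and the momentum points outwards, so the iterate stays at this height.

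\emph{The same exponent, when $r<1/q$.} Now $c<1$ and $u=c/p$. Let $J=M^{1/p}\le R$ and $\omega=\iota\bar\alpha J$. We will choose a large constant $K$ and then a small constant $\iota$.

Let $F$ be a staircase with $F(0)=0$. On an interval starting at $0$, flat pieces of length $\omega/2$ alternate with ramps of length $\omega/2$, on which $F'$ is triangular with peak $\omega/4$. Outside this interval $F$ is flat. Each period gains height $\omega^2/16$.

From time $T/4$, the noise equals $-J$ (a forward kick) with probability $P$, equals $KJ$ (a backward kick) with probability $P/K$, and is $0$ otherwise. Its $q$-th moment is $o(1)$. After each kick the noise pauses for $\lceil M\ell^2\rceil$ steps. It stops after $n=\lfloor TP/\ell\rfloor$ kicks or at time $T/2$. Here $n\to\infty$. The expected time needed for $n$ kicks is at most $2n/P=o(T)$, so w.h.p.\ all of them occur.

We claim that $v_{k-1}\le1$ and $|m_{k-1}|\le\omega$ before every kick $k$. This holds for the first kick. Assume it for a kick at time $k$. Until the next kick, split the momentum into an old and a new part:
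\[
m_t=\beta_1^{t-k}m_k+m_t',\qquad0\le m'_t\le\omega/4 .
\]
Since $\omega=o(J)$, \eqref{move} gives a constant $C_2$, independent of $K$ and $\iota$, with the following property. The old part moves the iterate right by at least $\bar\alpha J/C_2$ after a forward kick, and left by at most $C_2\bar\alpha J$ after a backward kick.

The new part moves the iterate left by at most $2\omega$ in total. To see this, note that it contributes $O(\bar\alpha\omega)$ per step, hence $o(\omega)$ in the first $\ell^2$ steps. After these steps the old part contributes $o(\omega)$ in total. A total above $2\omega$ would therefore make the iterate cross a whole flat piece in steps of length $o(\omega)$. But while the iterate is on a flat piece, $m'_t$ decays geometrically, so it travels only $o(\omega)$.

For $t>k$ we have $m'_t\ge(1-\beta_1)g_t\ge0$. So the bound $2\omega$ implies $\sum_{t>k}\zeta_t\le C\iota$, where the sum runs until the next kick. With $\bar v$ the maximum of $v_t$ over this period,
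\[
v_t\le\frac{B_k}{B_t}v_k+\sum_{k<j\le t}\zeta_j^pH_j^p\le\frac{B_k}{B_t}v_k+C\iota(\epsilon^p+\bar v).
\]
As $v_k\lesssim K^p$, for small $\iota$ this gives $\bar v\lesssim K^p$, and the last term is at most $1/2$. After the pause, $B_k/B_t=o(1)$ and the old momentum is $o(\omega)$. This proves the claim.

The kicks are independently forward with probability $K/(K+1)$. For large $K$ and small $\iota$, the law of large numbers shows that w.h.p.\ $x_t\ge n\bar\alpha J/(3C_2)$ at all times after the last kick. End the staircase within one period before this point. Its height is $\asymp n\bar\alpha J\omega\asymp T^{1-2s+2u-qr}/\ell^4$. This proves the lemma. \hfill$\square$

\begin{lemma}[Slow descent]\label{slow}
Let $h$ be as in Lemma \ref{climb}. Put $U=\bar\alpha T\ell/\Lambda$ and $\mu=\frac12\min\{1,\sqrt{h/U}\}$. There are $G:\R\to[0,h]$ with $G(0)=h$, and an oracle that is exact before $T/2$, such that w.h.p.\ the iterates $y_t$ satisfy $|G'(y_t)|=\mu$ for at least $T/3$ indices $t\le T$.
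\end{lemma}

\subsubsection*{Proof of Lemma \ref{slow}:}
Let $\bar y=\mu(1+U)$. Take $G$ even, with $G(0)=h$ and
\[
G'(y)=-\min\{y,\ \mu,\ (\bar y+\mu-y)_+\}\qquad\text{for }y\ge0 .
\]
Its total drop is $\mu\bar y\le h$, and $G'=-\mu$ on $[\mu,\bar y]$. Put $D=\mu U/\ell^2$. Since $h\ge1$ and $\lambda<1$, the quantity $\mu T/\Lambda$ grows at least like a power of $T$. Hence $\bar\alpha=o(D)$.

At time $\lceil T/2\rceil$ the oracle returns $\pm1$ with equal probabilities. By symmetry assume that it returns $-1$, so the iterate moves right by $\asymp\bar\alpha$. With exact gradients we then have $H_t\asymp1$ and, while $y_t\le\bar y$,
\[
\bar\alpha\min(y_t,\mu)\lesssim y_{t+1}-y_t\lesssim\bar\alpha .
\]
So the iterate first passes $\mu+D$ at a time $t_1\le T/2+O(\ell/\bar\alpha+D/(\bar\alpha\mu))=T/2+o(T)$. It suffices to keep it in $[\mu,\bar y]$ during $[t_1,T]$.

If $\lambda=0$, keep the oracle exact. The iterate moves right by a total $\lesssim\bar\alpha+\bar\alpha\mu T=o(\mu U)$, and we are done.

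If $\lambda>0$, then $\Lambda=RM^{-1/p}$ and $N:=R^q=\min(M,T)$. For a large constant $K$, put
\[
P_j=\min\Big\{\frac12,\frac Kj+\frac KN\Big\},\qquad J_j=P_j^{-1/q}.
\]
At time $t=t_1+j-1$, the oracle returns each of the spikes $\pm J_j$ with probability $P_j/2$, and $-\mu/(1-P_j)$ otherwise. The mean is $-\mu$, and the noise has norm at most $3$. If the iterate leaves $[\mu,\bar y]$, the oracle becomes exact. To bound the probability of leaving, we may analyze the process in which this random rule continues until $T$.

Let $\Phi_j=\E[J_j/H_t]$. For $j\le4K$, $\Phi_j\lesssim1$. For larger $j$, a spike gives $J_j/H_t\lesssim M^{1/p}$. Without a spike, use $H_t\ge(1-\rho_t)H_{t-1}$, $\rho_t\lesssim1/N$ and $J_j/J_{j-1}\le j/(j-1)$. For large $K$ this gives
\[
\Phi_j\le CM^{1/p}P_j+\frac{(1-P_j)\,j}{(1-\rho_t)(j-1)}\Phi_{j-1}\le CM^{1/p}P_j+\Big(1-\frac{P_j}2\Big)\Phi_{j-1}.
\]
By induction $\Phi_j\lesssim M^{1/p}$. Since $q>1$,
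\[
\sum_{t=t_1}^T\E\frac1{H_t}\lesssim M^{1/p}\sum_{j\le T}P_j^{1/q}\lesssim M^{1/p}\,TN^{-1/q}=\frac T\Lambda .
\]
So the gradients other than spikes move the iterate right by an expected total $\lesssim\bar\alpha\mu T/\Lambda=o(\mu U)$. The overshoot at $t_1$ and the earlier momentum add $O(\bar\alpha)$ to the right.

Now condition on the times of the spikes. Then all $H_t$ and $\eta_{k,t}$ are fixed, and the signs of the spikes are independent. By \eqref{decay}, the displacement due to spikes at time $t$ differs by $O(\bar\alpha M^{1/p})$ from the martingale $-\sum_{\text{spikes }k\le t}\eta_{k,T}g_k$. The expected number of spikes is $\lesssim\ell T/N$. By Doob's inequality and \eqref{move}, the largest such displacement has second moment $\lesssim\bar\alpha^2M^{2/p}\ell T/N$. Its ratio to $D^2$ is
\[
\lesssim\frac{R^{2-q}\ell^3}{\mu^2T}.
\]
If $\mu=1/2$, this tends to zero because $R^{2-q}\le T^{2/q-1}$. Otherwise $h\gtrsim\bar\alpha TR^{2-2q}/\ell^4$ gives $\mu^2\gtrsim\Lambda R^{2-2q}/\ell^5$, and the ratio is $\lesssim\ell^8/\Lambda\to0$. So w.h.p.\ the iterate stays in $[\mu,\bar y]$. This proves the lemma. \hfill$\square$

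\medskip
We return to the theorem. Let
\[
f(x,y,z)=F(x)G(y)/h
\]
and start at the origin. Then $f\ge0$ and $f(0)\le1$. A non-negative function with a $1$-Lipschitz derivative satisfies $F'^2\le2F$, so $|F'G'|/h\le2$. Hence $\nabla f$ is $3$-Lipschitz.

Before time $T/2$, use the oracle of Lemma \ref{climb} in the first coordinate. Meanwhile $y$ stays at $0$, so $\partial_xf=F'$. Whether the event of Lemma \ref{climb} holds is determined by the history up to time $T/2$. If it does not hold, use exact gradients from then on. If it holds, use the oracle of Lemma \ref{slow} in the second coordinate. Then $F(x_t)=h$ and $F'(x_t)=0$ for $t\ge T/2$, so $\partial_yf=G'$. Therefore w.h.p.
\[
\GT\ge\mu/3\ge\min\{1/6,\ T^{-\theta}/\ell^3\},
\]
where we used $h/U\gtrsim T^{-2\theta}/\ell^5$.

It remains to remove the dependence on the history, which we record in the third coordinate. At every step, attach to each outcome a third component $\pm\varsigma$ with a fair sign. The number $\varsigma\in(0,\min\{1,(1-\beta_1)\epsilon\})$ may depend on the history and on the outcome. This does not affect the first two coordinates, and \eqref{noise} holds with $\sigma=4$.

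The two signs give different values of $z_{t+1}$. For each sign, $z_{t+1}$ is strictly monotone in $\varsigma$, because $|\partial H_t/\partial\varsigma|\le1$ and $|m_t|<(1-\beta_1)H_t$ in this coordinate. There are finitely many histories of length at most $T$. Choosing the numbers $\varsigma$ one at a time, we can make them all end at distinct values of $z$. The query point then determines the history, so the oracle can be defined as a function of the query point. At all other points it returns the exact gradient. This completes the proof of Theorem \ref{lower}. \hfill$\square$

\end{document}
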